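\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}[1]{x^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bfseries The Sharp Worst-Case Step Decay of Constrained EMML\\ in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained EMML alternates the multiplicative EM update for Poisson data with a Bregman projection onto a convex set. For log-convex sets and bounded logarithmic iterates, Clerc, Martin, Papadakis and Steidl showed that the smallest of its first $N$ squared steps is $O(1/N)$. We determine how far this rate can be improved. Fix the number of measurements and the number $n\ge2$ of pixels, and normalize the data. The worst case over all closed, convex and log-convex subsets of the unit simplex and all positive starting points has exact order
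\[
(\log^*N)^{2n-4}/N^2,
\]
where $\log^*$ is the inverse of the tower function. In particular, no uniform $O(1/N^2)$ bound holds for $n\ge3$. If the starting point has logarithmic dynamic range at most $R$, the same result holds with $\log^*\min\{N,R\}$, for large $N$ and $R$. The hard instances are polytopes in which very faint pixels act as clocks. One such pixel suffices to make the others follow any continuous curve in the open simplex to any accuracy.
\end{abstract}

\section{Introduction}

In photon-limited imaging, one estimates an image $x\in\R^n_{>0}$ from counts $y\sim\mathrm{Poisson}(Ax)$, where $A\in\R^{m\times n}_{\ge0}$ is known. Maximum-likelihood estimation amounts to minimizing
\[
F(x)=\KL(y,Ax),\qquad \KL(u,v)=\sum_i\Big(u_i\log\frac{u_i}{v_i}-u_i+v_i\Big).
\]
The classical solver is the EMML, or Richardson--Lucy, algorithm \cite{richardson,lucy,shepp}. Clerc, Martin, Papadakis and Steidl \cite{clerc} view it as mirror descent in $\theta=\log x$ and use this to impose a convex constraint $x\in C$. With $w=A^\top\one$, their \emph{constrained EMML} iteration is
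\begin{equation}\label{eq:algo}
\tilde x^{(k)}=\frac{\x k}{w}\odot A^\top\frac{y}{A\x k},\qquad
\x{k+1}=\argmin_{x\in C\cap\R^n_{>0}}\ \sum_j w_j\big(x_j-\tilde x^{(k)}_j\log x_j\big),
\end{equation}
where $\odot$ and the quotients act componentwise. They require $C$ to be also \emph{log-convex}, meaning that $\{\theta:e^\theta\in C\}$ is convex. If the sequence $\log\x k$ is bounded, they obtain
\begin{equation}\label{eq:old}
\min_{1\le k\le N}\|\x{k+1}-\x k\|_2^2=O(1/N),
\end{equation}
with a constant that depends on the bound. Their stopping rule also tests the size of the step. Analogous $1/N$ rates hold for Bregman proximal gradient methods \cite{bolte} and for EM in exponential families \cite{kunstner}.

These analyses do not use the convexity of $F$ in $x$. With it, the inequalities of Csisz\'ar and Tusn\'ady \cite{ct} give the rate $O((\rho(\x0)+\log n)/N^2)$ for normalized problems, as we recall in Section~\ref{sec:background}. Here
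\[
\rho(x)=\max\Big\{\log\frac{A_{ij}x_j}{A_{ij'}x_{j'}}:\ A_{ij}>0,\ A_{ij'}>0\Big\}
\]
is the \emph{logarithmic dynamic range} of $x$. This bound degenerates near the boundary of the orthant. For Euclidean projected gradient descent on a smooth convex problem, by contrast, the $1/N^2$ rate has a constant that depends only on the diameter of the feasible set. We show that constrained EMML just fails to have such a uniform rate, and we find the exact order of the loss.

Throughout, we work under the following assumption.

\begin{assumption}\label{ass}
We have $n\ge2$, the matrix $A\ge0$ has no zero row, $y\ge0$ and $A^\top y>0$. The set $C$ is closed and convex and meets $\R^n_{>0}$, and $\x0\in\R^n_{>0}$.
\end{assumption}

We call a problem $(A,y,C)$ \emph{normalized} if moreover $w=\one$, $\|y\|_1=1$, and $C$ is a log-convex subset of $\{x\ge0:\|x\|_1\le1\}$. The worst-case smallest step is
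\[
W_{m,n}(N,R)=\sup\Big\{\min_{1\le k\le N}\|\x{k+1}-\x k\|_2^2:\ (A,y,C)\text{ normalized},\ \rho(\x0)\le R\Big\}.
\]
The value $R=\infty$ leaves the starting point unrestricted. Finally, set
\[
E_0=0,\qquad E_{a+1}=e^{E_a},\qquad \log^*t=\min\{a\ge0:E_{a+1}\ge t\}.
\]
Thus $\log^*t$ is the number of logarithms needed to bring $t$ down to at most $1$.

\paragraph*{Contributions}
Our main result determines $W_{m,n}$ up to constants.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $n\ge2$. There are positive constants $c_n$, $K_{m,n}$, $N_n$ such that, for all integers $N\ge N_n$ and all $R\in[N_n,\infty]$,
\[
c_n\,\frac{(\log^*\min\{N,R\})^{2n-4}}{N^2}\ \le\ W_{m,n}(N,R)\ \le\ K_{m,n}\,\frac{(\log^*\min\{N,R\})^{2n-4}}{N^2}.
\]
The lower bound holds already for $A=\frac1m\one\one^\top$, $y=\frac1m\one$, and a log-convex polytope $C\subset\R^n_{>0}$ that depends on $N$ and $R$ and on which $\|\log x\|_\infty\le R$.
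\end{theorem}

The upper bound needs no boundedness assumption on $\log\x k$. In fixed dimension, it replaces the factor $\rho(\x0)$ of the classical estimate by a power of $\log^*\rho(\x0)$, and it remains finite when the starting point is arbitrary. It follows from a bound on the total number of large decreases of $F$, which holds for every closed convex set.

The hard instances satisfy all the hypotheses of \cite{clerc}, including boundedness and the Kurdyka--\L ojasiewicz property. Their trajectories therefore have finite length, but for each $n\ge3$ this length can be arbitrarily large. We also show that fixing the dimension is necessary: if $n$ may grow with $N$, then \eqref{eq:old} is sharp.

Several earlier works are close in spirit. Euclidean gradient flows and proximal gradient sequences of convex functions, with the usual stepsizes, are self-contracted. Their length is thus at most a dimensional constant times their diameter \cite{manselli,dddl,bohm}, and our examples show that this fails for \eqref{eq:algo}. The oracle lower bounds of \cite{dragomir,aguirre} for Bregman methods concern objective values, in a dimension that grows with $N$. Chen and So \cite{chenso} prove iterate convergence of entropic methods up to the boundary, for a fixed subanalytic problem with linear constraints. The delayed activation of tiny coordinates, on which our clocks rely, is familiar from incremental learning \cite{pesme,berthier} and from spurious stationarity \cite{chenliso}. The last work also shows that a small step need not certify near-optimality. Like \eqref{eq:old}, our results concern the steps themselves.

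Section~\ref{sec:background} collects the classical inequalities. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Background on Constrained EMML}\label{sec:background}

The function minimized in \eqref{eq:algo} is strictly convex and has compact sublevel sets in $\R^n_{>0}$, so the iteration is well defined. Multiplying $y$, $C$ and $\x0$ by a positive constant multiplies the iterates and their objective values by that constant. We write
\[
Y=\|y\|_1,\qquad \Delta_k=F(\x k)-F(\x{k+1}),\qquad S_i=\{j:A_{ij}>0\},\qquad \pi_{ij}(x)=\frac{A_{ij}x_j}{(Ax)_i}.
\]
An \emph{allocation} is a matrix $U$ whose $i$th row $U_i$ is a probability vector supported in $S_i$. For $x>0$, the matrix $\pi(x)$ is an allocation. Set
\[
\D(U,x)=\sum_iy_i\sum_{j\in S_i}U_{ij}\log\frac{U_{ij}}{\pi_{ij}(x)}\ \ge0 .
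\]
The next lemma is the five-point property of \cite{ct}. We include a proof because it will matter that $U$ may differ from $\pi(z)$.

\begin{lemma}\label{lem:five}
Let $x>0$ and let $x^+$ be its successor under \eqref{eq:algo}. For every $z\in C\cap\R^n_{>0}$ and every allocation $U$,
\begin{equation}\label{eq:five}
F(x^+)-F(z)\le\D(U,x)-\D(U,x^+)+\D(U,z).
\end{equation}
\end{lemma}

\begin{proof}
Put $s_i=\sum_j\pi_{ij}(x)z_j/x_j^+$. Since $w_j\tilde x_j=\sum_iy_i\pi_{ij}(x)$, the optimality condition for $x^+$ gives
\[
\ip{w}{z-x^+}\ge\sum_jw_j\tilde x_j\Big(\frac{z_j}{x_j^+}-1\Big)=\sum_iy_i(s_i-1)\ge\sum_iy_i\log s_i .
\]
By Jensen's inequality,
\[
\log s_i\ge\sum_{j:\,U_{ij}>0}U_{ij}\log\frac{\pi_{ij}(x)z_j}{U_{ij}x_j^+}
=\log\frac{(Az)_i}{(Ax^+)_i}+\sum_{j:\,U_{ij}>0}U_{ij}\log\frac{\pi_{ij}(x)\pi_{ij}(z)}{U_{ij}\pi_{ij}(x^+)} .
\]
The claim follows from $F(z)-F(x^+)=\ip w{z-x^+}-\sum_iy_i\log((Az)_i/(Ax^+)_i)$.
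\end{proof}

Taking $z=x$ and $U=\pi(x)$ shows that $\Delta_k\ge0$ for $k\ge1$. Next take $z=\x l$ and $U=\pi(\x l)$, and sum \eqref{eq:five} over the first $k$ steps. Since $\pi_{ij}(\x0)\ge e^{-\rho(\x0)}/n$ for $j\in S_i$, we obtain
\begin{equation}\label{eq:fejer}
\sum_{r=1}^k\big(F(\x r)-F(\x l)\big)+\D\big(\pi(\x l),\x k\big)\le Y\big(\rho(\x0)+\log n\big),\qquad 1\le k\le l.
\end{equation}
For $k=l=N+1$ the left side is $\sum_{r=1}^Nr\Delta_r$. Hence $\min_{1\le k\le N}\Delta_k\le2Y(\rho(\x0)+\log n)/N^2$, which is the classical estimate quoted above.

Log-convexity converts decreases of $F$ into step lengths. The first inequality below is the descent estimate used in \cite{clerc}, and the second is a form of Pinsker's inequality.

\begin{lemma}\label{lem:step}
If the problem is normalized, then for all $k\ge1$,
\[
\Delta_k\ge\KL(\x{k+1},\x k)\ge\tfrac12\|\x{k+1}-\x k\|_1^2 .
\]
\end{lemma}

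\begin{proof}
Write $x=\x k$. The curve $t\mapsto(x^+)^{1-t}\odot x^t$, $t\in[0,1]$, lies in $C$. Optimality of $x^+$ along it gives $\sum_j(\tilde x_j-x_j^+)\log(x_j^+/x_j)\ge0$. By Jensen's inequality, $\log((Ax^+)_i/(Ax)_i)\ge\sum_j\pi_{ij}(x)\log(x_j^+/x_j)$. Therefore
\[
\Delta_k\ge\sum_j\Big(x_j-x_j^++\tilde x_j\log\frac{x_j^+}{x_j}\Big)\ge\KL(x^+,x)
=\int_0^1(1-t)\sum_j\frac{(x_j^+-x_j)^2}{(1-t)x_j+tx_j^+}\,dt .
\]
The denominators sum to at most $1$, and we conclude by the Cauchy--Schwarz inequality.
\end{proof}

For normalized problems, Lemma~\ref{lem:step} gives \eqref{eq:old} with the dimension-free constant $2F(\x1)$. A simple example shows that no better dimension-free rate exists.

\begin{proposition}\label{prop:highdim}
For every $n\ge2$ there are a normalized problem with $m=2$ and a point $\x0\in C$ such that $F(\x0)\le1$ and, for $N=n^2$,
\[
\min_{0\le k\le N}\|\x{k+1}-\x k\|_2^2\ge\frac1{2000N}.
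\]
\end{proposition}

\begin{proof}
Let $\alpha_j=e^{(j-n)/n}$, let $A$ have rows $\alpha$ and $\one-\alpha$, and let $y=(1,0)$. The unconstrained update is $x^+=g\odot x$ with $g=\alpha/\ip\alpha x$. For a suitable $\x0$, its iterates are the probability vectors
\[
\x k_j\propto\exp\big(-(j-t_k)^2\big),\qquad t_k=1+\frac k{2n},
\]
and $F(\x0)=-\log\ip\alpha{\x0}\le1$. For small $\delta>0$, the set $C=\{x\ge\delta\one:\|x\|_1\le1\}$ contains $\x0,\dots,\x{N+1}$, so these are also the iterates of \eqref{eq:algo}.

For $k\le N$, choose $1\le j<n$ with $t_k\in[j,j+1]$. Then $\x k_j,\x k_{j+1}\ge e^{-1}/(1+\sqrt\pi)\ge1/8$. Moreover $g_{j+1}-g_j\ge1/(en)$, so one of $|g_j-1|$ and $|g_{j+1}-1|$ is at least $1/(2en)$. The step thus has length at least $1/(16en)\ge1/(44n)$.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

We bound the number of large decreases over the whole run. Log-convexity is not needed for this.

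\begin{proposition}\label{prop:count}
There is a constant $K\ge1$, depending only on $m$ and $n$, such that under Assumption~\ref{ass} and for every $\varepsilon\in(0,1]$,
\[
\#\{k\ge1:\Delta_k\ge\varepsilon^2Y\}\le\frac K\varepsilon\Big(1+\log^*\min\{1/\varepsilon,\rho(\x0)\}\Big)^{n-2}.
\]
\end{proposition}

We will sort the iterates into a few types, such that two iterates of the same type are close in the sense of $\D$. Lemma~\ref{lem:five} then limits the number of large decreases within each type. Towers appear because $s\log(s/s')$ stays bounded as long as $s'\ge e^{-1/s}$.

In the rest of this section we scale the problem so that $Y=1$, fix $\varepsilon\in(0,1]$, and set
\[
B=\rho(\x0)+\log n,\qquad h=\max\big\{1,\log^*\min\{n/\varepsilon,B\}\big\},\qquad E=E_{h+1}.
\]
Thus $E\ge n/\varepsilon$ or $E\ge B$. Since $e^t\ge2t$, we have $\log^*(nt)\le n+\log^*t$ for $t\ge1$. It follows that
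\begin{equation}\label{eq:h}
h\le n+\log^*\min\{1/\varepsilon,\rho(\x0)\}\le n+1/\varepsilon .
\end{equation}

\subsection{Types of iterates}

Consider the multigraph on the pixels $\{1,\dots,n\}$ that has one edge $e=(i,\{j,j'\})$ for each row $i$ and each pair of distinct $j,j'\in S_i$. At a point $x>0$, give this edge the weight
\[
\omega_e(x)=\frac12\Big|\log\frac{A_{ij}x_j}{A_{ij'}x_{j'}}\Big| .
\]
Its \emph{level} is the largest $b\in\{0,\dots,h\}$ with $E_b\le\omega_e(x)$. We use the cycle property of a minimum spanning forest: the endpoints of any edge $e$ are joined in the forest by a path whose edges all have weight at most $\omega_e$.

Write $P^k_{ij}=y_i\pi_{ij}(\x k)$. For $1\le k<l$, we say that an entry $(i,j)$ with $y_iA_{ij}>0$ \emph{surges on $(k,l)$} if
\[
P^l_{ij}\le E^{-2}\qquad\text{and}\qquad P^l_{ij}\log(P^l_{ij}/P^k_{ij})\ge E^{-1}.
\]

\begin{definition}\label{def:type}
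The \emph{type} of an index $k\ge1$ consists of the following data, with ties broken by a fixed rule:
\begin{enumerate}
\item a minimum spanning forest for the weights $\omega_e(\x k)$;
\item the levels at $\x k$ of the edges of this forest;
\item for each row $i$, an index $j$ maximizing $\pi_{ij}(\x k)$;
\item the set of entries that surge on $(k,l)$ for at least one $l>k$.
\end{enumerate}
The \emph{depth} of the type is the smallest level in item 2, or $h$ if the forest has no edge.
\end{definition}

The number of possibilities for items 1, 3 and 4 is bounded in terms of $m$ and $n$. A forest has at most $n-1$ edges, and if it is nonempty then one of their levels equals the depth. Hence, for some $K_1=K_1(m,n)$,
\begin{equation}\label{eq:types}
\#\{\text{types of depth }a\}\le K_1(h+1)^{n-2},\qquad 0\le a\le h.
\end{equation}

\begin{lemma}\label{lem:surge}
If $E\ge B$ and $k<l$ have the same type, then no entry surges on $(k,l)$.
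\end{lemma}

\begin{proof}
Suppose that $(i,j)$ surges on $(k,l)$. By item 4, it also surges on $(l,l')$ for some $l'>l$. Omitting the subscript $ij$, the second surge gives $P^{l'}\ge e^EP^l$. The first then gives
\[
P^{l'}\log\frac{P^{l'}}{P^k}\ge e^EP^l\log\frac{P^l}{P^k}\ge\frac{e^E}E>E+1\ge B+1 .
\]
On the other hand, $\D(\pi(\x{l'}),\x k)$ is the sum over all entries of the nonnegative terms $P^{l'}\log(P^{l'}/P^k)-P^{l'}+P^k$, and it is at most $B$ by \eqref{eq:fejer}. Since $P^{l'}\le1$, this is a contradiction.
\end{proof}

\begin{lemma}\label{lem:close}
If $k<l$ have the same type, of depth $a$, then there is an allocation $U$ with
\[
\D(U,\x l)\le\varepsilon^2,\qquad \D(U,\x k)\le\frac{4n^2+mn}{E_{a+1}} .
\]
\end{lemma}

\begin{proof}
Fix a row $i$, and let $j_*$ be the common maximizer from item 3. For $j\in S_i$, put
\[
\gamma_j=\log\frac{\pi_{ij_*}(\x k)}{\pi_{ij}(\x k)},\qquad
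\gamma_j'=\log\frac{\pi_{ij_*}(\x l)}{\pi_{ij}(\x l)},\qquad
Z=\sum_{j\in S_i}e^{-\gamma_j},\qquad Z'=\sum_{j\in S_i}e^{-\gamma'_j}.
\]
Then $\pi_{ij}(\x k)=e^{-\gamma_j}/Z$ and $\pi_{ij}(\x l)=e^{-\gamma'_j}/Z'$. By the cycle property, every edge has weight at least $E_a$ at both points. Hence $\gamma_j,\gamma_j'\ge2E_a$ for $j\ne j_*$, and $0\le\log Z\le ne^{-2E_a}$. Let $J=\{j\in S_i:\gamma'_j<2E_h\}$. This set contains $j_*$.

\paragraph{Entries in $J$.}
Let $j\in J\setminus\{j_*\}$, and let $f$ be an edge on the forest path from $j_*$ to $j$. By the cycle property, $\omega_f(\x l)\le\gamma'_j/2<E_h$. The common level $b$ of $f$ therefore satisfies $b<h$ and $E_b\le\gamma_j'/2$. Consequently
\[
\max\{\omega_f(\x k),\omega_f(\x l)\}<E_{b+1}\le e^{\gamma_j'/2}.
\]
So the values of the vector $\log\x k-\log\x l$ at the two endpoints of $f$ differ by at most $4e^{\gamma'_j/2}$. Summing along the path yields $|\gamma_j-\gamma'_j|\le4ne^{\gamma'_j/2}$.

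Suppose now that $U_i$ is a probability vector with $U_{ij}\le e^{-\gamma_j'}$ for all $j\in J$. Then
\begin{equation}\label{eq:row}
\sum_{j\in J}U_{ij}\log\frac{U_{ij}}{\pi_{ij}(\x k)}
\le\log Z+\sum_{j\in J\setminus\{j_*\}}e^{-\gamma'_j}|\gamma_j-\gamma'_j|
\le\big(n+4n(n-1)\big)e^{-E_a}\le\frac{4n^2}{E_{a+1}} .
\end{equation}

\paragraph{The case $E\ge n/\varepsilon$.}
In each row, let $U_{ij}=e^{-\gamma'_j}/Z'_J$ on $J$ and $U_{ij}=0$ elsewhere, where $Z'_J=\sum_{j\in J}e^{-\gamma'_j}\ge1$. The divergence of $U_i$ from $\pi_i(\x l)$ is
\[
\log(Z'/Z'_J)\le ne^{-2E_h}=n/E^2\le\varepsilon^2 .
\]
Averaging this estimate and \eqref{eq:row} with the weights $y_i$ proves the claim.

\paragraph{The case $E\ge B$.}
Take $U=\pi(\x l)$, so that $\D(U,\x l)=0$. By \eqref{eq:row}, the entries in the sets $J$ contribute at most $4n^2/E_{a+1}$ to $\D(U,\x k)$. Every other entry satisfies $P^l_{ij}\le E^{-2}$ and does not surge, by Lemma~\ref{lem:surge}. It thus contributes at most $1/E\le1/E_{a+1}$.
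\end{proof}

\subsection{Counting large steps}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $k_1<\dots<k_q$, with $q\ge3$, be indices of one type of depth $a$ such that $\Delta_{k_s}\ge\varepsilon^2$ for all $s$. Take $U$ from Lemma~\ref{lem:close} for the pair $(k_1,k_q)$, and take $z=\x{k_q}$. Summing \eqref{eq:five} gives
\[
\sum_{r=k_1+1}^{k_{q-1}}\big(F(\x r)-F(\x{k_q})-\varepsilon^2\big)\le\D(U,\x{k_1})\le\frac{4n^2+mn}{E_{a+1}} .
\]
Every summand is nonnegative because $\Delta_{k_{q-1}}\ge\varepsilon^2$. The summand with $r=k_s$ is at least $(q-s-1)\varepsilon^2$. Hence the left side is at least $\varepsilon^2(q-2)(q-3)/2$, and
\[
q\le3+\frac1\varepsilon\sqrt{\frac{8n^2+2mn}{E_{a+1}}} .
\]
By \eqref{eq:types}, the total number of indices $k\ge1$ with $\Delta_k\ge\varepsilon^2$ is at most
\[
K_1(h+1)^{n-2}\Big(3(h+1)+\frac{\sqrt{8n^2+2mn}}\varepsilon\sum_{a\ge0}E_{a+1}^{-1/2}\Big).
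\]
The series converges, and \eqref{eq:h} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $L=1+\log^*\min\{N,R\}$ and $\varepsilon=2KL^{n-2}/N$, so that $1/\varepsilon\le N$. If $\varepsilon\le1$, then by Proposition~\ref{prop:count} at most $N/2$ indices satisfy $\Delta_k\ge\varepsilon^2$. Lemma~\ref{lem:step} then gives an index $1\le k\le N$ with $\|\x{k+1}-\x k\|_2^2\le2\varepsilon^2$. If $\varepsilon>1$, the same bound holds because $C$ has diameter at most $\sqrt2$. Finally, $L\le2\log^*\min\{N,R\}$ when $\min\{N,R\}>1$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We first construct long entropic mirror flows of piecewise linear convex functions. We then reproduce them by constrained EMML on a polytope. In this section, $i$ and $j$ index time intervals and $l$ indexes pixels. We write
\[
\Sigma_d=\{p\in\R^d_{>0}:\|p\|_1=1\},\qquad I_i=[i-1,i],
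\]
and $\exp^{\circ r}$ denotes the $r$-fold composition of the exponential.

\subsection{Admissible paths}

\begin{definition}\label{def:path}
Let $T\ge1$ be an integer and let $\Lambda\ge2$. A continuous path $p:[0,T]\to\Sigma_d$ is \emph{admissible of size $\Lambda$} if there are $v^1,\dots,v^T\in\R^d$ such that, for all $i,j\in\{1,\dots,T\}$ and $t\in I_i$, the following hold.

\textbf{(P1) Dynamics.} $p(t)$ is proportional to $p(i-1)\odot\exp(-(t-i+1)v^i)$.

\textbf{(P2) Margin.} $\ip{v^i-v^j}{p(t)}\ge\dist(t,I_j)/\Lambda$.

\textbf{(P3) Bounds.} $T\le\Lambda$, $\|v^i\|_\infty\le\Lambda$ and $\min_lp_l(t)\ge1/\Lambda$.
\end{definition}

An admissible path of size $\Lambda$ also has every larger size. Condition (P1) is equivalent to
\begin{equation}\label{eq:replicator}
p'=p\odot\big(\ip{v^i}p\one-v^i\big)\quad\text{on }I_i .
\end{equation}
By (P2), $\ip{v^i}{p(t)}=\max_j\ip{v^j}{p(t)}$ on $I_i$. So $p$ is an entropic mirror flow of the convex function $\max_j\ip{v^j}\cdot$.

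Any two points $u,u'\in\Sigma_d$ with coordinates at least $1/\Lambda$ are joined by the \emph{segment}
\[
p(t)\propto u^{1-t}\odot(u')^t,\qquad t\in[0,1].
\]
It is admissible of size $\Lambda$, with $T=1$ and $v^1=\log(u/u')$. Indeed, the normalizing sum is at most $1$ by the inequality of arithmetic and geometric means.

\subsection{A pixel as a clock}

A concatenation of admissible paths is in general not admissible, since it may for instance be a closed loop. One additional faint pixel removes this obstruction.

\begin{lemma}\label{lem:clock}
Let $p:[0,T]\to\Sigma_d$ be a continuous concatenation of $q$ admissible paths of size $\Lambda$, and suppose that $T\le\Lambda$. Then there is an increasing function $s:[0,T]\to(0,1/\Lambda]$ such that
\[
\hat p(t)=\frac{(p(t),s(t))}{1+s(t)}\in\Sigma_{d+1}
\]
is admissible of size $\exp^{\circ(2q+3)}(\Lambda)$.
\end{lemma}

\begin{proof}
The $b$th path occupies a \emph{block} $[\tau_{b-1},\tau_b]$, where $0=\tau_0<\dots<\tau_q=T$ are integers. Let $v^i$ be the vector used on $I_i$, and put $\varphi_j(t)=\ip{v^j}{p(t)}$ for all $t\in[0,T]$. By \eqref{eq:replicator}, on $I_i$ the derivative $-\varphi_j'$ is the covariance of $v^j$ and $v^i$ under $p$. Hence $\varphi_j$ is $\Lambda^2$-Lipschitz.

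Adding a common multiple of $\one$ to the vectors of one block preserves (P1), (P2) within that block, and the Lipschitz bounds. Doing so block by block, we arrange that $\varphi_i(i)=\varphi_{i+1}(i)$ also when $i$ is a boundary between blocks. After these shifts, $\|v^i\|_\infty\le\Lambda+2\Lambda(q-1)\le2\Lambda^2$. The function $f$ that equals $\varphi_i$ on $I_i$ is now well defined and $\Lambda^2$-Lipschitz on $[0,T]$, and $|f|\le2\Lambda^2$.

\paragraph{Construction of the clock.}
Let $H=6\Lambda^3$. Working backwards in time, define numbers $G_q,\dots,G_1$ and a continuous function $s$ by
\[
s(T)=\frac1\Lambda,\qquad G_q=H,\qquad (\log s)'=G_b+f\ \text{ on block }b,\qquad
G_b=G_{b+1}+H+\frac H{s(\tau_b)}\quad(b<q).
\]
Then $1\le(\log s)'\le2G_b$ on block $b$. For $I_i$ in block $b$, set
\[
\hat v^i=(v^i,-G_b)-bH\one\in\R^{d+1}.
\]
On $I_i$ we have $(\log(s/p_l))'=G_b+v^i_l=\hat v^i_l-\hat v^i_{d+1}$ for all $l\le d$. This proves (P1) for $\hat p$.

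\paragraph{Verification of (P2).}
For $I_i$ in block $b$ and any $t\in[0,T]$,
\[
(1+s(t))\ip{\hat v^i}{\hat p(t)}=\varphi_i(t)+\psi_b(t),\qquad\text{where }\psi_b=-G_bs-bH(1+s).
\]
By the choice of $G_b$,
\begin{equation}\label{eq:switch}
\psi_{b+1}(t)-\psi_b(t)=H\Big(\frac{s(t)}{s(\tau_b)}-1\Big).
\end{equation}
Since $(\log s)'\ge1$, this quantity has the sign of $t-\tau_b$. Since $1-e^{-r}\ge r/(1+r)$ for $r\ge0$ and $T\le\Lambda$, its absolute value is at least $H|t-\tau_b|/(2\Lambda)=3\Lambda^2|t-\tau_b|$.

Let $t\in I_i$, with $I_i$ in block $b$, and let $I_j$ be in block $b'$. We claim that
\begin{equation}\label{eq:margin}
f(t)-\varphi_j(t)+\psi_b(t)-\psi_{b'}(t)\ge\dist(t,I_j)/\Lambda .
\end{equation}
For $b=b'$, this is (P2) for the $b$th path. Otherwise, let $\tau$ be the endpoint of block $b'$ closest to $t$. By \eqref{eq:switch}, the difference $\psi_b(t)-\psi_{b'}(t)$ telescopes into nonnegative terms, one for each boundary between the two blocks. The term for $\tau$ is at least $3\Lambda^2|t-\tau|$. On the other hand, (P2) for block $b'$ at time $\tau$ and the Lipschitz bounds give
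\[
f(t)-\varphi_j(t)\ge\dist(\tau,I_j)/\Lambda-2\Lambda^2|t-\tau| .
\]
As $\dist(t,I_j)=\dist(\tau,I_j)+|t-\tau|$, we obtain \eqref{eq:margin}. Dividing by $1+s\le2$ proves (P2) for $\hat p$ with any size at least $2\Lambda$.

\paragraph{Verification of (P3).}
Let $X_b=\max\{G_b,1/s(\tau_b)\}$. Then $X_q=H$ and $X_b\ge H\ge48$. We have
\[
1/s(\tau_{b-1})\le X_be^{2\Lambda X_b}\le e^{X_b^2},
\]
and hence $X_{b-1}\le3X_be^{X_b^2}\le\exp^{\circ2}(X_b)$ for $b\ge2$. Thus $G_1$ and $1/s(0)$ are at most $\exp^{\circ2q}(H)$. Since $G_1\ge qH$, we have $\|\hat v^i\|_\infty\le2G_1$. All coordinates of $\hat p$ are at least $s(0)/2$. Finally, $H\le\exp^{\circ2}(\Lambda)$ gives $2\exp^{\circ2q}(H)\le\exp^{\circ(2q+3)}(\Lambda)$.
\end{proof}

We now nest the clocks. Each new pixel lets all the previous ones run, rewind and run again. This multiplies the duration by about $h$, but adds only $O(h)$ to the height of the tower.

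\begin{proposition}\label{prop:flicker}
For all integers $n\ge2$ and $h\ge1$, there is an admissible path in $\Sigma_n$ of duration $T=2h^{n-2}-1$ and size $E_{6(n-1)h}$ such that, for all $t\in[0,T]$,
\begin{equation}\label{eq:flicker}
\log\frac{p_1(t)}{p_2(t)}=\dist(t,2\mathbb Z),\qquad \min\{p_1(t),p_2(t)\}\ge\frac14 .
\end{equation}
\end{proposition}

\begin{proof}
Put $T_d=2h^{d-2}-1$ and $\Lambda_d=E_{6(d-1)h}$. For $d=2$, take $p(t)\propto(1,e^{-t})$ on $[0,1]$.

Given the path in $\Sigma_d$, concatenate $h$ copies of it, separated by $h-1$ copies of the segment from $p(T_d)$ back to $p(0)$. Since $T_d$ is odd, $\log(p_1/p_2)$ decreases linearly from $1$ to $0$ along each segment, so the identity in \eqref{eq:flicker} persists. The total duration is $h(T_d+1)-1=T_{d+1}$, which is at most $2\Lambda_d^2\le e^{\Lambda_d}$. Apply Lemma~\ref{lem:clock} with $q=2h-1$ and $\Lambda=e^{\Lambda_d}$. The resulting path in $\Sigma_{d+1}$ has the same ratio $p_1/p_2$ and has size
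\[
\exp^{\circ(4h+2)}(\Lambda_d)\le\Lambda_{d+1}.
\]
At the end of the induction, the first two coordinates are at least $(1+e)^{-1}\prod_{d\ge2}(1+1/\Lambda_d)^{-1}\ge1/4$.
\end{proof}

\subsection{From paths to constrained EMML}

\begin{proposition}\label{prop:realize}
There is an absolute constant $c_0$ with the following property. Let $p:[0,T]\to\Sigma_n$ be admissible of size $\Lambda$, and let $M\ge c_0\Lambda^7$ be an integer. Then there is a log-convex polytope
\[
C\subset\{x:\ \min_lx_l\ge1/(2\Lambda),\ \|x\|_1\le2\}
\]
containing $\x0=p(0)$ such that the iterates \eqref{eq:algo} with $A=\one^\top$ and $y=2$ satisfy:

i) $\|\log\x k-\log p(k/M)\|_\infty\le c_0\Lambda^4/M$ for $0\le k\le TM$;

ii) for $0\le k<TM$, the increment of $\log(x_1/x_2)$ from $k$ to $k+1$ differs by at most $1/(2M)$ from the increment of $\log(p_1/p_2)$ from $k/M$ to $(k+1)/M$.
\end{proposition}

\begin{proof}
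All implied constants below are absolute, and $c_0$ is taken large compared with them. Put
\[
\gamma=2/M,\qquad a^i=\one+\gamma v^i>0 .
\]
We define a sequence using one half-space at a time, and then check that it satisfies all the constraints.

\paragraph{Definition of the sequence.}
Start from $\x0=p(0)$ and write $p^k=\x k/\|\x k\|_1$. The unconstrained update is $\tilde x^{(k)}=2p^k$. For $i=1,\dots,T$ in turn, set $\beta_i=\ip{a^i}{\x{(i-1)M}}$. For $(i-1)M\le k<iM$, define $\x{k+1}$ by \eqref{eq:algo} with the half-space $\{\ip{a^i}x\le\beta_i\}$ in place of $C$.

We claim that
\begin{equation}\label{eq:active}
|\log\beta_i|\le4\gamma\Lambda i,\qquad \ip{a^i}{\x k}=\beta_i\quad\text{for }(i-1)M\le k\le iM .
\end{equation}
For $u\in\Sigma_n$ we have $|\log\ip{a^i}u|\le2\gamma\Lambda$, which gives the bound on $\beta_1$. If the bound holds for $\beta_i$, then $\ip{a^i}{\tilde x^{(k)}}\ge2(1-\gamma\Lambda)>\beta_i$, so each projection lies on the bounding hyperplane. Finally, $\beta_{i+1}/\beta_i=\ip{a^{i+1}}{p^{iM}}/\ip{a^i}{p^{iM}}$ gives the bound on $\beta_{i+1}$. This proves \eqref{eq:active}. In particular, all $\beta_i$ and all $\|\x k\|_1$ equal $1+O(\Lambda^2/M)$.

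\paragraph{Comparison with the path.}
Let $(i-1)M\le k<iM$. The optimality conditions give
\[
\x{k+1}_l(1+\lambda_ka^i_l)=2p^k_l
\]
for a multiplier $\lambda_k>0$. Summing over $l$ yields $\|\x{k+1}\|_1+\lambda_k\beta_i=2$, so $\lambda_k=1+O(\Lambda^2/M)$. Thus $p^{k+1}\propto p^k/(\one+\eta_kv^i)$, where
\begin{equation}\label{eq:onestep}
\eta_k=\frac{\gamma\lambda_k}{1+\lambda_k}=\frac1M+O\Big(\frac{\Lambda^2}{M^2}\Big),\qquad
\log(1+\eta_kv^i_l)=\frac{v^i_l}M+O\Big(\frac{\Lambda^3}{M^2}\Big).
\end{equation}
Comparing with (P1) proves ii). Summing the errors over at most $\Lambda M$ steps and normalizing gives $\|\log p^k-\log p(k/M)\|_\infty=O(\Lambda^4/M)$, which proves i).

Let $V_i(p)$ be the right side of \eqref{eq:replicator}. In the $\ell_1$ norm on $\Sigma_n$, this field is bounded by $2\Lambda$ and is $3\Lambda$-Lipschitz. By \eqref{eq:onestep} and (P1), in the same norm,
\[
p^{k+1}-p^k=\frac{V_i(p^k)}M+O\Big(\frac{\Lambda^3}{M^2}\Big),\qquad
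p\big(\tfrac{k+1}M\big)-p\big(\tfrac kM\big)=\frac{V_i(p(k/M))}M+O\Big(\frac{\Lambda^2}{M^2}\Big).
\]
Both increments therefore have norm $O(\Lambda/M)$, and they differ by $O(\Lambda^5/M^2)$.

\paragraph{Feasibility.}
Fix $j$, and consider the discrete and continuous slacks
\[
\hat\sigma(k)=\log\frac{\beta_j}{\ip{a^j}{\x k}},\qquad \sigma(t)=\max_i\ip{v^i-v^j}{p(t)} .
\]
Both $\hat\sigma(k)$ and $\sigma(k/M)$ vanish when $k/M\in I_j$. By \eqref{eq:active}, for $k/M\in I_i$,
\[
\hat\sigma(k)=\log(\beta_j/\beta_i)+\log\big(1+\gamma\ip{v^i}{p^k}\big)-\log\big(1+\gamma\ip{v^j}{p^k}\big).
\]
Hence, for $(i-1)M\le k<iM$,
\[
\frac{\hat\sigma(k+1)-\hat\sigma(k)}\gamma
=\ip{v^i-v^j}{p^{k+1}-p^k}+O\Big(\frac{\Lambda^3}{M^2}\Big)
=\sigma\big(\tfrac{k+1}M\big)-\sigma\big(\tfrac kM\big)+O\Big(\frac{\Lambda^6}{M^2}\Big).
\]
Now let $0\le k\le TM$, and sum over the $M\dist(k/M,I_j)$ steps that separate $k/M$ from $I_j$. With (P2), we obtain
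\[
\frac{\hat\sigma(k)}\gamma\ge\dist(k/M,I_j)\Big(\frac1\Lambda-O\Big(\frac{\Lambda^6}M\Big)\Big)\ge0 .
\]
Together with i) and (P3), this shows that $\x0,\dots,\x{TM}$ belong to
\[
C=\big\{x:\ \ip{a^j}x\le\beta_j\ \ (1\le j\le T),\quad x_l\ge1/(2\Lambda)\ \ (1\le l\le n)\big\}.
\]
Each $\x{k+1}$ solves the projection problem over a half-space containing $C$, and it lies in $C$. It therefore also solves the problem over $C$. The set $C$ is log-convex because the vectors $a^j$ are positive, and $\|x\|_1\le\beta_1/(1-\gamma\Lambda)\le2$ on $C$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $Q=\min\{N,R\}$ and $L=\log^*Q$. If $N_n$ is large enough, then $L\ge6n$. Take
\[
h=\lfloor L/(6n)\rfloor\ge L/(12n),\qquad \Lambda=E_{6(n-1)h},\qquad T=2h^{n-2}-1,\qquad M=\lceil(N+1)/T\rceil .
\]
Since $Q>E_L$, we have $T\le\Lambda\le E_{L-1}\le\log Q$. For $N_n$ large, it follows that
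\[
c_0\Lambda^7\le M\le3N/T,\qquad \log(4\Lambda)\le R .
\]
Apply Proposition~\ref{prop:realize} to the path of Proposition~\ref{prop:flicker}, and divide $y$, $C$ and the iterates by $2$. The unconstrained update becomes $x\mapsto x/\|x\|_1$, which is also the update for $A=\frac1m\one\one^\top$ and $y=\frac1m\one$. We obtain a normalized problem with $C\subset[1/(4\Lambda),1]^n$. Hence $\rho(x)\le R$ and $\|\log x\|_\infty\le R$ on $C$.

By i) and \eqref{eq:flicker}, the first two coordinates of $\x0,\dots,\x{TM}$ are at least $1/10$. By ii), $\log(x_1/x_2)$ changes by at least $1/(2M)$ at each of these steps. Therefore
\begin{equation}\label{eq:large}
\|\x{k+1}-\x k\|_2\ge\frac1{30M}\ge\frac T{90N}\ge\frac1{90N}\Big(\frac L{12n}\Big)^{n-2},\qquad 0\le k<TM .
\end{equation}
Since $TM\ge N+1$, the lower bound follows.
\end{proof}

In these instances, $\{\theta:e^\theta\in C\}$ is compact, convex and semianalytic, and $\theta\mapsto F(e^\theta)$ is analytic. A subanalytic function that is continuous on its closed domain has the Kurdyka--\L ojasiewicz property \cite{bdl}, so all the convergence hypotheses of \cite{clerc} hold. By \eqref{eq:large}, the trajectory has length at least $T/30$, although it stays in the unit simplex. This length is unbounded over the family as soon as $n\ge3$.

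The same construction gives trajectories of arbitrary shape.

\begin{corollary}\label{cor:curve}
Let $d\ge2$, let $\Gamma:[0,1]\to\Sigma_d$ be continuous, and let $\delta>0$. There are a log-convex polytope $C\subset\R^{d+1}_{>0}$, a point $\x0\in C$ and an integer $N$ such that the iterates \eqref{eq:algo} with $A=\one^\top$ and $y=2$ satisfy
\[
\|\x k-(\Gamma(k/N),0)\|_1\le\delta,\qquad 0\le k\le N .
\]
\end{corollary}

\begin{proof}
Join the points $\Gamma(b/q)$, $0\le b\le q$, by segments. Since $\log\Gamma$ is uniformly continuous, for large $q$ the resulting path satisfies $\|p(t)-\Gamma(t/q)\|_1\le\delta/3$. Apply Lemma~\ref{lem:clock} with $\Lambda$ large enough that also $\|\hat p-(p,0)\|_1\le2/\Lambda\le\delta/3$. Then apply Proposition~\ref{prop:realize} to $\hat p$ with $M$ large, and take $N=qM$.
\end{proof}

\section{Conclusion and Perspectives}\label{sec:conclusion}

For normalized problems, the $1/N$ step rate of \cite{clerc} cannot be improved without dependence on the problem size. For fixed $m$ and $n$, the best rate that is uniform over constraints and starting points is $(\log^*N)^{2n-4}/N^2$. The exponent has a simple interpretation. Two pixels are needed to produce visible motion, and each further pixel can act as a clock that repeats this motion a number of times proportional to $\log^*N$.

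The lower bound limits what can be proved for general convex constraints. It does not predict a slowdown in practice, since the threshold $N_n$ in our proof is a tower and the hard polytope changes with $N$. We have not optimized $K_{m,n}$, and we do not know whether its dependence on $m$ can be removed. It also remains to be decided whether the total length of a trajectory is bounded by the same power of $\log^*\rho(\x0)$ as in Proposition~\ref{prop:count}.

\end{document}
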